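# Near-Optimal Sample Complexity for Entropic Optimal Transport without Dimension or Smoothness Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to estimate entropic optimal transport when nothing is assumed about dimension or smoothness. Let $\beta$ be the inverse regularization strength. Rigollet and Stromme proved that plug-in estimators attain parametric rates in this setting, with constants exponential in $\beta$, and left the dependence on $\beta$ open. We determine the exact exponents. For an arbitrary cost with values in $[0,1]$, the worst-case bias of the plug-in value is of order $(e^{\beta/2}-1)^2/(\beta n)$. The minimax squared errors for the map and the potentials are of order $e^{\beta}/n$ and $(e^\beta-1)^2/(\beta^2n)$. These three rates are tight up to absolute constants. Up to powers of $\beta$, estimating the value to a small accuracy $\varepsilon$ takes $e^\beta/\varepsilon+1/\varepsilon^2$ samples. For the quadratic cost on a ball of unit diameter and arbitrary dimension, this falls to $e^{\beta/2}/\varepsilon+1/\varepsilon^2$, and the error of the map passes through three regimes. The proofs adapt a variance argument from reinforcement learning with recursive entropic risk.

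## 1 Introduction

Entropic optimal transport (EOT) couples two distributions by minimizing an expected cost plus $1/\beta$ times a relative entropy. It is widely used because Sinkhorn's algorithm computes it quickly [Cuturi, 2013]. The distributions are usually known only through samples, often in very high dimension. Guarantees with constants such as $\beta^{d/2}$ say little there, and one needs bounds that do not involve the dimension $d$.

Rigollet and Stromme [2025] obtained such bounds for every bounded cost. Their constants are exponentially large in $\beta$, and they posed the improvement of this dependence as a question for future work. Since $\beta$ is large in most applications, the coefficient of $\beta$ in the exponent decides how many samples are needed.

In this paper, we find this coefficient for three tasks: learning the optimal *value*, the entropic *map*, and the dual *potentials*. For costs in $[0,1]$, the coefficients are $1$, $1$ and $2$. For the quadratic cost on a ball of unit diameter, the coefficient for the value is $1/2$. The minimax squared error of the map in that setting is, up to a power of $\beta$,
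$$\rho_n:=\min\Big\{\frac{e^{\beta}}{n},\ \frac{e^{\beta/2}}{n}+\frac1{\sqrt n}\Big\}.$$

Our starting point is the analysis of recursive entropic risk by Bahrami, Mortensen and Talebi [2026]. They halve an exponent in the sample complexity by using the Bhatia–Davis inequality to compare the variance of an exponential weight with its own mean. The equations for the EOT potentials are an entropic risk recursion without discounting. Here the curvature of the problem can be as small as $e^{-\beta}$, so bounding noise and curvature separately would still lose a factor $e^\beta$. We apply the variance bound under a tilted measure that controls both, and the extra factor cancels. Table 1 summarizes the results.

| Task | Cost | Quantity | Upper bound | Lower bound |
|---|---|---|---|---|
| Value | bounded | samples | $\frac{e^\beta}{\beta\varepsilon}+\frac1{\varepsilon^2}$ | $\frac{e^\beta}{\beta^4\varepsilon}+\frac1{\varepsilon^2}$ |
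| Value | quadratic | samples | $\frac{e^{\beta/2}}{\varepsilon}+\frac\beta{\varepsilon^2}$ | $\frac{e^{\beta/2}}{\beta^4\varepsilon}+\frac1{\varepsilon^2}$ |
| Map | bounded | squared error | $e^\beta/n$ | $e^\beta/n$ |
| Map | quadratic | squared error | $\beta^{3/2}\rho_n$ | $\rho_n$ |
| Potentials | either | squared error | $\frac{e^{2\beta}}{\beta^2n}$ | $\frac{e^{2\beta}}{\beta^2n}$ |

*Table 1: Dimension-free bounds for $\beta\ge1$, up to absolute constants. The lower bounds apply to all estimators, in the ranges of $n$ and $\varepsilon$ given in Theorem 4.*

## 2 Related Work

**Dimension-dependent bounds.** Genevay et al. [2019] and Mena and Niles-Weed [2019] proved the rate $n^{-1/2}$ for the value, with constants that depend on the dimension. Stromme [2023] and Groppe and Hundrieser [2023] replaced the ambient dimension by an intrinsic one. González-Sanz, Nutz and Stromme [2026] give bias and variance bounds in terms of regularization and intrinsic dimension. Joint minimax rates that depend on the dimension appear in [arXiv:2612.36049]. Our question concerns the worst case over all dimensions, and also covers costs with no regularity.

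**Bounds with exponential constants.** The closest work is Rigollet and Stromme [2025], which relies on strong concavity of the empirical dual problem. Li and Chen [2025] treat several marginals with a bounded cost. Luise et al. [2019] and Belomestny [2026] bound the potentials in the uniform norm. The latter also obtains polynomial constants under a stability assumption, and a lower bound in a bounded-interaction regime. To our knowledge, this literature does not identify the optimal exponents.

**Techniques.** The Bhatia–Davis argument for exponential weights is taken from Bahrami et al. [2026], who credit a related lemma of Essakine and Vernade [2026]. The curvature scale $e^{-\beta}$ is familiar from the convergence theory of matrix scaling [Franklin and Lorenz, 1989], and the derivative formulas in Section 6.1 are standard. Lemma 4 is a probabilistic form of a known estimate for genuine Bernstein–Durrmeyer operators; see Parvanov and Popov [1994] for the one-dimensional case. We also use leave-one-out stability in the sense of Bousquet and Elisseeff [2002], the Caro–Wei inequality, and the testing lower bound of Canonne et al. [2022].

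## 3 Background

**Notations.** We write $\mu(h)=\int h\,d\mu$ and $\operatorname{osc}h=\sup h-\inf h$. Total variation distance is denoted by $\mathrm{TV}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Throughout,
$$\kappa:=e^\beta,\qquad \Lambda:=(\sqrt\kappa-1)^2 .$$
Note that $1+\Lambda\le\kappa$ and $\kappa\Lambda\le(\kappa-1)^2$.

### 3.1 Entropic Optimal Transport

Let $\mu,\nu$ be probability measures on Polish spaces $\mathcal X,\mathcal Y$, and let $c:\mathcal X\times\mathcal Y\to[0,1]$ be Borel. For $\beta>0$, the *value* is
$$S(\mu,\nu)=\min_\pi\ \pi(c)+\beta^{-1}\mathrm{KL}(\pi\|\mu\otimes\nu),$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$.

We use the following standard facts [Di Marino and Gerolin, 2020; Nutz, 2022]. The minimizer is the unique coupling whose density with respect to $\mu\otimes\nu$ has the form
$$p(x,y)=e^{\phi(x)+\psi(y)-\beta c(x,y)}.$$
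The functions $\phi,\psi$ can be chosen to satisfy, at every point,
$$\phi(x)=\psi^c(x):=-\log\nu\big(e^{\psi-\beta c(x,\cdot)}\big),\qquad \psi(y)=-\log\mu\big(e^{\phi-\beta c(\cdot,y)}\big).\tag{1}$$
They are then unique up to opposite additive constants, and each has oscillation at most $\beta$. They attain the maxima, over bounded functions, in
$$\beta S(\mu,\nu)=\max_{\phi,\psi}\Big\{\mu(\phi)+\nu(\psi)+1-\int e^{\phi+\psi-\beta c}\,d\mu\,d\nu\Big\}=\max_\psi\big\{\mu(\psi^c)+\nu(\psi)\big\}.\tag{2}$$
In particular, $\beta S=\mu(\phi)+\nu(\psi)$, and $S$ is convex in each marginal. Since $\operatorname{osc}\psi^c\le\beta$ for every bounded $\psi$,
$$|S(\mu,\nu)-S(\mu',\nu)|\le \mathrm{TV}(\mu,\mu').\tag{3}$$

The *potentials* are $f=\phi/\beta$ and $g=\psi/\beta$. By (1), $f(x)$ is the entropic risk, with parameter $\beta$, of $c(x,Y)-g(Y)$ for $Y\sim\nu$. Given a Borel label $\ell:\mathcal Y\to\mathbb R^d$ with $\|\ell\|\le1$, the *map* is
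$$b(x)=\int\ell(y)p(x,y)\,d\nu(y).$$

We call this the *bounded setting*. The *quadratic setting* is the special case in which $\mathcal X=\mathcal Y$ is the ball of radius $1/2$ in $\mathbb R^d$, $c(x,y)=\|x-y\|^2$ and $\ell(y)=y$. This is the normalization of Rigollet and Stromme [2025].

### 3.2 Learning Performance

The learner knows $c$, $\ell$ and $\beta$. It observes independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$.

**Definition 1.** An estimator $\widetilde S$ is *$(\varepsilon,\delta)$-value-correct* if $\mathbb P(|\widetilde S-S(\mu,\nu)|\le\varepsilon)\ge1-\delta$ for all $\mu,\nu$. The risk of a map estimator $\widetilde b$ is $\mathbb E\|\widetilde b-b\|^2_{L^2(\mu)}$. The risk of a potential estimator $\widetilde f$ is $\mathbb E\operatorname{Var}_\mu(\widetilde f-f)$, which is the squared error modulo constants.

## 4 Plug-in Estimators

Let $\mu_n,\nu_n$ be the empirical measures. The plug-in estimators $\widehat S,\widehat f,\widehat g,\widehat p,\widehat b$ are the objects of Section 3.1 for the pair $(\mu_n,\nu_n)$. Equation (1) defines them outside the sample.

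For the quadratic setting we also use a *re-solved map* $\overline b$. Given a query point $x$, solve EOT between $(n\mu_n+\delta_x)/(n+1)$ and $\nu_n$. Then let $\overline b(x)$ be the resulting map evaluated at $x$.

## 5 Sample Complexity Analysis

The upper bounds hold for all $\mu,\nu$ and all $n\ge1$.

**Theorem 1 (Value learning).** *In the bounded setting,*
$$0\le\mathbb E\widehat S-S(\mu,\nu)\le B_n,\qquad B_n=\frac{2(e^{\beta/2}-1)^2}{\beta n}.$$
*In the quadratic setting with $\beta\ge1$, this also holds with*
$$B_n=\frac{28e^{\beta/2}}n+4\sqrt{\frac\beta n}.$$
*In both cases, $|\widehat S-S(\mu,\nu)|\le B_n+\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.*

Thus $\widehat S$ is $(\varepsilon,\delta)$-value-correct with a number of samples of order
$$\frac{\Lambda}{\beta\varepsilon}+\frac{\log(2/\delta)}{\varepsilon^2}\qquad\text{and}\qquad\frac{e^{\beta/2}}{\varepsilon}+\frac{\beta+\log(2/\delta)}{\varepsilon^2},$$
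respectively.

**Theorem 2 (Map learning).** *In the bounded setting,*
$$\mathbb E\|\widehat b-b\|^2_{L^2(\mu)}\le\frac{361\,e^\beta}n.$$
*In the quadratic setting with $\beta\ge1$,*
$$\mathbb E\|\overline b-b\|^2_{L^2(\mu)}\lesssim\min\Big\{\frac{e^\beta}n,\ \frac{\beta e^{\beta/2}}n+\frac{\beta^{3/2}}{\sqrt n}\Big\}.$$

**Theorem 3 (Potential learning).** *In the bounded setting,*
$$\mathbb E\operatorname{Var}_\mu(\widehat f-f)\le\frac{81(e^\beta-1)^2}{\beta^2n}.$$
*The same bound holds for $\mathbb E\operatorname{Var}_\nu(\widehat g-g)$.*

**Theorem 4 (Lower bounds).** *The following hold in the worst case over the stated setting.*

1. *In the bounded setting, $\mathbb E\widehat S-S(\mu,\nu)\ge\Lambda/(252\beta n)$ for $n\ge e^\beta$.*
2. *Let $\beta\ge1$ and $\varepsilon\le c_0/\beta$, for an absolute constant $c_0>0$. Every $(\varepsilon,1/5)$-value-correct estimator needs $n\gtrsim e^\beta/(\beta^4\varepsilon)+\varepsilon^{-2}$ in the bounded setting, and $n\gtrsim e^{\beta/2}/(\beta^4\varepsilon)+\varepsilon^{-2}$ in the quadratic setting.*
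3. *Every map estimator has risk $\gtrsim e^\beta/n$ in the bounded setting if $n\ge e^\beta$, and risk $\gtrsim\rho_n$ in the quadratic setting if $n\ge e^{\beta/2}$.*
4. *In either setting, every potential estimator has risk $\gtrsim(e^\beta-1)^2/(\beta^2\max\{n,e^{2\beta}\})$.*

### 5.1 Comparison with Existing Bounds

**Earlier upper bounds.** Rigollet and Stromme [2025] do not optimize their constants. Their curvature bound $\beta e^{-5\beta}$ and density bound $e^{5\beta}$ give a bias of order $e^{10\beta}/(\beta n)$. For the potentials, they give a squared error of order $e^{15\beta}/(\beta^2n)$ in the empirical norm. Theorems 1 and 3 reduce these exponents to $\beta$ and $2\beta$.

**Tightness and remaining gaps.** In the bounded setting, the bounds for the plug-in bias, the map and the potentials are tight up to absolute constants. For value learning by arbitrary estimators, a factor of at most $\beta^3$ remains in the bounded setting, and $\beta^4$ in the quadratic setting. For the quadratic map, the factor is at most $\beta^{3/2}$.

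**Three regimes for the quadratic map.** The rate $\rho_n$ is of order

- $e^{\beta/2}/n$ for $e^{\beta/2}\le n\le e^\beta$;
- $n^{-1/2}$ for $e^\beta\le n\le e^{2\beta}$;
- $e^\beta/n$ for $n\ge e^{2\beta}$.

The middle rate is the one known for unregularized semi-discrete maps [Pooladian et al., 2023].

**Remark 1 (Strong regularization).** As $\beta\to0$, the value tends to $\int c\,d\mu\,d\nu$, whose plug-in estimator is unbiased. The bounds agree with this limit: $B_n\sim\beta/(2n)$, and both plug-in risks are $O(1/n)$.

## 6 Proofs: Upper Bounds

We replace one marginal at a time, using the following result.

**Proposition 1.** *Let $(\phi,\psi)$ and $(\phi',\psi')$ solve (1) for $(\mu,\nu)$ and $(\mu_n,\nu)$, respectively. Put $J=(\mu_n-\mu)(\phi'-\phi)$.*

*(a) We have $0\le\mathbb ES(\mu_n,\nu)-S(\mu,\nu)\le\Lambda/(\beta n)$ and $\int p^2\,d\mu\,d\nu\le\kappa$.*

*(b) In the quadratic setting with $\beta\ge1$, these two quantities are also at most $14e^{\beta/2}/n+2\sqrt{\beta/n}$ and $4\beta e^{\beta/2}$, respectively.*

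*(c) Almost surely, $\operatorname{Var}_\nu(\psi'-\psi)\le\kappa J$. If $n\ge\kappa$, then $\mathbb EJ\le9\Lambda/n$.*

By Lemma 6, it suffices to prove this on finite spaces. In Sections 6.1–6.3, the spaces are finite, $\nu$ is fixed with full support, and $\mu$ varies over the closed simplex.

### 6.1 Proof of Proposition 1(a)

For $\psi\in\mathbb R^{\mathcal Y}$, define probability vectors and a quadratic form by
$$P_x(y)=\nu(y)e^{\psi^c(x)+\psi(y)-\beta c(x,y)},\qquad\mathcal E(h)=\sum_x\mu(x)\operatorname{Var}_{P_x}(h).$$
Write $\xi P=\sum_x\xi(x)P_x$ for a signed measure $\xi$.

The derivative of $\psi^c(x)$ in direction $h$ is $-P_x(h)$. The last objective in (2) therefore has gradient $\nu-\mu P$ and Hessian $-\mathcal E$. Each $P_x$ has full support, so $\mathcal E$ is positive definite modulo constants. By the implicit function theorem, the maximizer with $\nu(\psi)=0$ is smooth in $\mu$ on the closed simplex. So is $F(\mu):=\beta S(\mu,\nu)$.

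We evaluate $P$ and $\mathcal E$ at the maximizer, where $\mu P=\nu$. On signed measures of mass zero, let
$$\|\zeta\|_*=\sup\{\zeta(h):\mathcal E(h)\le1\}.$$
This is a Hilbert norm. Along a segment $\mu_t=\mu_0+t\xi$, differentiate $\mu_tP=\nu$ and put $h=-\dot\psi$. This gives
$$\mathcal E(h,\cdot)=\xi P,\qquad\dot\phi(x)=P_x(h),\qquad\dot F=\xi(\phi),\qquad\ddot F=\mathcal E(h)=\|\xi P\|_*^2.\tag{4}$$

Define the tilted probability measures $u,v$ by
$$w=\frac{e^\phi}{\mu(e^\phi)},\qquad u=w\mu,\qquad v=\frac{e^\psi\nu}{\nu(e^\psi)}.$$

**Lemma 1.** *For every $\mu$, $x$ and $h$, we have $w(x)\le\kappa$ and*
$$\nu\big((h-uP(h))^2\big)\le\kappa\,\mathcal E(h),\tag{5}$$
$$\sum_x\mu(x)\|P_x-\nu\|_*^2\le\Lambda,\tag{6}$$
$$\|P_x-\nu\|_*^2\le2\Lambda(1+w(x)).\tag{7}$$

*Proof.* Put $K=e^{\beta(1-c)}$ and $m(x)=v(K(x,\cdot))$. Both take values in $[1,\kappa]$. By (1), $w(x)m(x)$ is a constant $Z$. Averaging under $\mu$ gives $Z=u(m)\in[1,\kappa]$, so $w\le\kappa$. Moreover,
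$$P_x(y)=\frac{K(x,y)v(y)}{m(x)},\qquad\mu(x)P_x(y)=\frac{u(x)K(x,y)v(y)}Z,\qquad\nu\le\frac\kappa Z\,v .$$
Using $K\ge1$ and then Jensen's inequality,
$$Z\mathcal E(h)\ge\sum_{x,y}u(x)v(y)\big(h(y)-P_x(h)\big)^2\ge v\big((h-uP(h))^2\big)\ge\operatorname{Var}_v(h).\tag{8}$$
Together with $\nu\le\kappa v/Z$, this proves (5).

Next, $(P_x-v)(h)=\operatorname{Cov}_v(K(x,\cdot),h)/m(x)$. Cauchy–Schwarz, (8) and the Bhatia–Davis inequality (Lemma 3) give
$$\|P_x-v\|_*^2\le Z\,\frac{(\kappa-m(x))(m(x)-1)}{m(x)^2}=w(x)\Big(\kappa+1-m(x)-\frac\kappa{m(x)}\Big)\le\Lambda w(x).$$
Since $\mu(w)=1$ and $\mu P=\nu$,
$$\sum_x\mu(x)\|P_x-\nu\|_*^2+\|\nu-v\|_*^2=\sum_x\mu(x)\|P_x-v\|_*^2\le\Lambda .$$
This proves (6) and $\|\nu-v\|_*^2\le\Lambda$. The triangle inequality then gives (7). ∎

For a smooth function $G$ on the simplex, put
$$\mathcal LG(\mu)=\sum_x\mu(x)\,\nabla^2G(\mu)[\delta_x-\mu,\delta_x-\mu].$$
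By (4) and (6), $\mathcal LF\le\Lambda$ everywhere. Since $F$ is convex, Lemma 4 gives $0\le\mathbb EF(\mu_n)-F(\mu)\le\Lambda/n$.

Finally, $\mathcal E\le\operatorname{Var}_\nu$ implies $\chi^2(P_x\|\nu)\le\|P_x-\nu\|_*^2$. Hence $\int p^2\,d\mu\,d\nu\le1+\Lambda\le\kappa$. ∎

### 6.2 Proof of Proposition 1(b)

For the quadratic cost, only $O(\beta)$ directions obstruct a better bound. We control them with a ridge term, which is used only in the analysis. For $\theta>0$, let
$$F_\theta(\mu)=\max_\psi\Big\{\mu(\psi^c)+\nu(\psi)-\frac\theta2\nu(\psi^2)\Big\}.$$
This function is convex and smooth. Inserting the centered maximizer of (2) shows that
$$0\le F-F_\theta\le\theta\beta^2/8.\tag{9}$$

**Lemma 2.** *In the quadratic setting, $\mathcal LF_\theta\le(1+\beta)(4/\theta+7e^{\beta/2})$.*

*Proof.* Evaluate $P$ and $\mathcal E$ at the maximizer defining $F_\theta$. Put
$$\Sigma=\mathcal E+\theta\operatorname{diag}(\nu),\qquad Q(y,y')=\sum_x\mu(x)P_x(y)P_x(y').$$
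The first-order condition is $\mu P=(1-\theta\psi)\nu$. Differentiating it as in (4) gives $\nabla^2F_\theta[\xi,\xi]=(\xi P)\Sigma^{-1}(\xi P)^\top$. Hence
$$\mathcal LF_\theta\le\operatorname{tr}(\Sigma^{-1}Q).$$

*Step 1: a bound in every direction.* Summing the first-order condition gives $\nu(\psi)=0$. At each point, the condition reads
$$e^{\psi(y)}\,\mu\big(e^{\psi^c-\beta c(\cdot,y)}\big)=1-\theta\psi(y).$$
If $\psi(y)\ge\psi(y')$, the right side at $y$ is at most its value at $y'$. This forces $\psi(y)-\psi(y')\le\beta$. Thus $|\psi|\le\beta$ and $\mu P\le(1+\theta\beta)\nu$. By Jensen's inequality,
$$Q\preceq\operatorname{diag}(\mu P)\preceq(\beta+1/\theta)\,\Sigma.\tag{10}$$

*Step 2: a graph with small independence number.* There are positive functions $a_1,a_2$ with $P_x(y)=a_1(x)a_2(y)e^{2\beta\langle x,y\rangle}$. Therefore
$$Q(y,y')=a_2(y)a_2(y')e^{L(y+y')},\qquad L(z)=\log\sum_x\mu(x)a_1(x)^2e^{2\beta\langle x,z\rangle}.$$
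The function $L$ is convex, and $z_y:=\nabla L(2y)/(2\beta)$ has norm at most $1/2$. Put $r_y=\sqrt{Q(y,y)}$. Averaging the tangent inequalities for $L$ at $2y$ and $2y'$ gives
$$Q(y,y')\ge r_yr_{y'}\,e^{-\beta\langle z_y-z_{y'},\,y-y'\rangle}.$$
Write $y\sim y'$ if this inner product is at most $\frac12(1+1/\beta)$. In particular, $y\sim y$. With $\lambda=e^{-(\beta+1)/2}$,
$$Q(y,y')\ge\lambda r_yr_{y'}\quad\text{whenever }y\sim y'.\tag{11}$$

For any $k$ points, with bars denoting averages, Cauchy–Schwarz gives
$$\sum_{i,j}\langle z_{y_i}-z_{y_j},y_i-y_j\rangle=2k\sum_i\langle z_{y_i}-\bar z,\,y_i-\bar y\rangle\le k^2/2.$$
If the points are pairwise non-adjacent, then $(k-1)(1+1/\beta)\le k$. So every independent set has size at most $\alpha:=1+\beta$. Put $N_y=\sum_{y'\sim y}r_{y'}$. Lemma 5 gives
$$\sum_yr_y/N_y\le\alpha.\tag{12}$$

*Step 3: all but $4\alpha$ directions are well conditioned.* Define the symmetric matrix
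$$A(y,y')=\mathbf 1\{y\sim y'\}\sqrt{\frac{r_yr_{y'}}{N_yN_{y'}}}.$$
Since $2/(N_yN_{y'})\le N_y^{-2}+N_{y'}^{-2}$, (12) yields $\operatorname{tr}A^2\le\alpha$. Thus at most $4\alpha$ eigenvalues of $A$ exceed $1/2$.

Put $\widetilde h(y)=\sqrt{r_yN_y}\,h(y)$. By (11),
$$\mathcal E(h)=\frac12\sum_{y,y'}Q(y,y')(h(y)-h(y'))^2\ge\lambda\,\widetilde h^\top(I-A)\widetilde h.$$
Hence $\Sigma\succeq D:=\frac\lambda2\operatorname{diag}(r_yN_y)$ on a subspace $V$ of codimension at most $4\alpha$.

Choose a basis $(h_i)$ of $V$ that is $\Sigma$-orthonormal and $D$-orthogonal. Since $h_i^\top Dh_i\le1$,
$$\sum_ih_i^\top Qh_i\le\sum_i\frac{h_i^\top Qh_i}{h_i^\top Dh_i}\le\operatorname{tr}(D^{-1}Q)=\frac2\lambda\sum_y\frac{r_y}{N_y}\le\frac{2\alpha}\lambda.$$
Complete $(h_i)$ to a $\Sigma$-orthonormal basis, and apply (10) to the added vectors. Then
$$\operatorname{tr}(\Sigma^{-1}Q)\le\alpha\big(2/\lambda+4\beta+4/\theta\big).$$
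The lemma follows because $2/\lambda+4\beta\le(2\sqrt e+8/e)e^{\beta/2}\le7e^{\beta/2}$. ∎

For $\beta\ge1$, (9) and Lemmas 2 and 4 give
$$\mathbb EF(\mu_n)-F(\mu)\le\frac{\theta\beta^2}8+\frac{2\beta}n\Big(\frac4\theta+7e^{\beta/2}\Big).$$
Take $\theta=8/\sqrt{\beta n}$ and divide by $\beta$ to obtain the bias bound.

Step 2 also applies at the unpenalized maximizer. There, $\nu(y)=\sum_{y'}Q(y,y')\ge\lambda r_yN_y$. So
$$\int p^2\,d\mu\,d\nu=\sum_y\frac{r_y^2}{\nu(y)}\le\frac\alpha\lambda\le4\beta e^{\beta/2}.\qquad∎$$

### 6.3 Proof of Proposition 1(c)

Along the segment from $\mu$ to $\mu_n$, (4) and (5) give
$$\operatorname{Var}_\nu(\psi'-\psi)\le\int_0^1\operatorname{Var}_\nu(\dot\psi)\,dt\le\kappa\int_0^1\ddot F\,dt=\kappa J.$$

To bound $\mathbb EJ$, draw a further point $X_0\sim\mu$. Let $\overline\mu$ be the empirical measure of $X_0,\dots,X_n$, and let $\mu^i$ be the empirical measure with $X_i$ left out. Denote the corresponding functions by $\overline\phi,\overline w$ and $\phi^i$.

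Since $\phi$ is deterministic, $\mathbb EJ=\mathbb E(\mu^0-\delta_{X_0})(\phi^0)$. Exchangeability and the identity $\sum_i(\delta_{X_i}-\mu^i)=0$ give
$$\mathbb EJ=\mathbb E\,\frac1{n+1}\sum_{i=0}^n(\delta_{X_i}-\mu^i)(\overline\phi-\phi^i).\tag{13}$$

Fix $i$ and put $x=X_i$. The path $\mu_t=(1-t)\mu^i+t\delta_x$ reaches $\overline\mu$ at $t_*=1/(n+1)$. Its direction is $\xi=(\delta_x-\mu_t)/(1-t)$. By (4) and (7), the $i$-th summand in (13) equals
$$\int_0^{t_*}\ddot F\,dt\le2\Lambda\int_0^{t_*}\frac{1+w_t(x)}{(1-t)^2}\,dt.\tag{14}$$

It remains to compare $w_t(x)$ with $\overline w(x)$. At time $t$, let $h$ solve $\mathcal E(h,\cdot)=P_x-\nu$. Then $\dot\phi=Ph/(1-t)$ and $P_x(h)=\mathcal E(h)+\nu(h)$. Differentiating the definition of $w$ and using Lemma 1,
$$\begin{aligned}(1-t)\frac d{dt}\log w_t(x)&=P_x(h)-uP(h)-(w_t(x)-1)\\&\ge\mathcal E(h)-\sqrt{\kappa\,\mathcal E(h)}-\kappa\ \ge\ -\frac{5\kappa}4.\end{aligned}$$
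For $n\ge\kappa$, integration from $t$ to $t_*$ gives
$$w_t(x)\le(1+1/n)^{5\kappa/4}\,\overline w(x)\le\tfrac72\,\overline w(x).$$
Since $\int_0^{t_*}(1-t)^{-2}dt=1/n$, the right side of (14) is at most $\Lambda(2+7\overline w(X_i))/n$. Averaging over $i$ and using $\overline\mu(\overline w)=1$ proves $\mathbb EJ\le9\Lambda/n$. ∎

### 6.4 Proofs of Theorems 1–3

We return to general spaces. Proposition 1 also holds with the roles of the marginals exchanged. We apply it first to the step $(\mu,\nu)\to(\mu,\nu_n)$. We then apply it, conditionally on $\nu_n$, to the step $(\mu,\nu_n)\to(\mu_n,\nu_n)$.

*Proof of Theorem 1.* Each step contributes a bias in $[0,B_n/2]$. By (3), changing one of the $2n$ observations changes $\widehat S$ by at most $1/n$. McDiarmid's inequality gives $\mathbb P(|\widehat S-\mathbb E\widehat S|>t)\le2e^{-nt^2}$. ∎

For the other two theorems we need an identity. In the notation of Proposition 1, let $P_x=p(x,\cdot)\nu$, and let $P'_x$ be its counterpart for $(\mu_n,\nu)$. Put $I(x)=\mathrm{KL}(P_x\|P'_x)$ and $I'(x)=\mathrm{KL}(P'_x\|P_x)$. Then
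$$I(x)=(\phi-\phi')(x)+P_x(\psi-\psi'),\tag{15}$$
and symmetrically for $I'$. Since $\mu P=\mu_nP'=\nu$,
$$\mu(I)+\mu_n(I')=J.\tag{16}$$

*Proof of Theorem 2.* Let $q$ be a probability density with respect to $\nu_n$, and put $H(x)=\|\sqrt q-\sqrt{p(x,\cdot)}\|_{L^2(\nu_n)}$. We claim that
$$\|\nu_n(q\ell)-b(x)\|\le3H(x)+\|\nu_n(p(x,\cdot)\ell)-b(x)\|.\tag{17}$$
If $H>1$, this holds because the left side is at most $2$. Otherwise, Cauchy–Schwarz gives $\nu_n(|q-p(x,\cdot)|)\le H(2+H)\le3H$, and the claim follows.

The last term in (17) is the error of an i.i.d. average. Its mean square, integrated over $\mu$, is at most $n^{-1}\int p^2\,d\mu\,d\nu$.

*The plug-in map.* The bound is trivial for $n<\kappa$, so assume $n\ge\kappa$. Let $\widetilde p$ be the density for $(\mu,\nu_n)$. Relative entropy dominates squared Hellinger distance. Use the second term of (16) in the first step and the first term in the second step. Proposition 1(c) gives
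$$\mathbb E\big\|\sqrt{\widetilde p}-\sqrt p\big\|^2_{L^2(\mu\otimes\nu_n)}\le\frac{9\Lambda}n,\qquad\mathbb E\big\|\sqrt{\widehat p}-\sqrt{\widetilde p}\big\|^2_{L^2(\mu\otimes\nu_n)}\le\frac{9\Lambda}n.$$
Taking $q=\widehat p(x,\cdot)$, we obtain $\mathbb E\mu(H^2)\le36\Lambda/n$. By (17) and Proposition 1(a), the risk is at most $(18\sqrt\Lambda+\sqrt\kappa)^2/n\le361\kappa/n$.

*The re-solved map.* Let the query be $X_0\sim\mu$. Let $\overline p$ be the density for $(\overline\mu,\nu_n)$, and take $q=\overline p(X_0,\cdot)$. Exchangeability and the inequality $(\sqrt s-\sqrt t)^2\le s\log(s/t)-s+t$ give
$$\begin{aligned}\mathbb EH(X_0)^2&\le\mathbb E\int\Big(\overline p\log\frac{\overline p}p-\overline p+p\Big)\,d\overline\mu\,d\nu_n\\&=\mathbb E\big[\beta S(\overline\mu,\nu_n)-\overline\mu(\phi)-\nu_n(\psi)\big]\\&=\beta\big(\mathbb ES(\overline\mu,\nu_n)-S(\mu,\nu)\big)\le\beta B_n.\end{aligned}$$
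The last inequality is the two-step bias bound, with $B_{n+1}\le B_n$. By (17), the risk is at most $18\beta B_n+2n^{-1}\int p^2\,d\mu\,d\nu$. Parts (a) and (b) of Proposition 1 now give the two terms of the minimum. ∎

*Proof of Theorem 3.* We always have $\operatorname{Var}_\mu(\widehat f-f)\le1$. Since $(\kappa-1)^2\ge\beta^2\kappa$, this settles the case $n<\kappa$. Assume $n\ge\kappa$.

In the one-sample notation,
$$0\le I(x)=\log P_x(e^{\psi'-\psi})-P_x(\psi'-\psi)\le2\beta\le\kappa.$$
Hence $\mu(I^2)\le\kappa J$ by (16). Also,
$$\operatorname{Var}_\mu(P(\psi'-\psi))\le\operatorname{Var}_\nu(\psi'-\psi)\le\kappa J.$$
By (15), $\operatorname{Var}_\mu(\phi'-\phi)\le4\kappa J$.

In the first step, $\mu$ is the fixed marginal, so the change in $\phi$ has expected $\mu$-variance at most $9\kappa\Lambda/n$. In the second step, the bound is $36\kappa\Lambda/n$. Minkowski's inequality gives a total of at most $81\kappa\Lambda/n\le81(\kappa-1)^2/n$. Divide by $\beta^2$. The bound for $g$ follows by symmetry. ∎

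## 7 Proofs: Lower Bounds

We mostly use $\mathcal X=\mathcal Y=\{1,\dots,k\}$ with $c(i,j)=\mathbf 1\{i\ne j\}$ and $\ell(j)=e_j\in\mathbb R^k$.

Identifying $j$ with $e_j/2$ produces the quadratic cost $c/2$. The quadratic problem at parameter $\beta$ is then this problem at parameter $\beta/2$, with value and map halved. Lower bounds therefore transfer to the quadratic setting, with $\beta/2$ in place of $\beta$.

Let $U$ be the uniform distribution, and put
$$s=\frac{\kappa-1}{\kappa+k-1},\qquad R_i=s\delta_i+(1-s)U.$$
Then $R_i(j)=\kappa e^{-\beta c(i,j)}/(\kappa+k-1)$, and $\psi=0$ is optimal for $(U,U)$. By (2),
$$\Gamma(\mu):=\beta\big(S(\mu,U)-S(U,U)\big)=\max_\psi\Big\{U(\psi)-\sum_i\mu(i)\log R_i(e^\psi)\Big\}.$$

Insert $\psi(j)=t\,\mathbf 1\{\mu(j)<1/k\}$, for which $(U-\mu)(\psi)=t\,\mathrm{TV}(\mu,U)$. Hoeffding's lemma gives $\log R_i(e^\psi)\le R_i(\psi)+t^2/8$. Thus $\Gamma(\mu)\ge st\,\mathrm{TV}(\mu,U)-t^2/8$, and optimizing over $t$ gives
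$$\Gamma(\mu)\ge2s^2\,\mathrm{TV}(\mu,U)^2.\tag{18}$$
For $t=1$ we also have $\log R_i(e^\psi)\le\psi(i)+(1-s)(e-1)$. Since $1-s\le k/\kappa$,
$$\Gamma(\mu)\ge\mathrm{TV}(\mu,U)-2k/\kappa.\tag{19}$$

### 7.1 Value Learning

*Part 1.* Take $\mu=\nu=U$ and $k=2\lceil\kappa/2\rceil\in[\kappa,2\kappa]$. Then $s\ge(\kappa-1)/(3\kappa)$.

Let $W$ be a centered $\mathrm{Bin}(n,1/k)$ variable. Its variance satisfies $\sigma^2\ge n/(2k)\ge1/4$, and $\mathbb EW^4\le3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives $\mathbb E|W|\ge\sigma/\sqrt7$. Hence
$$\big(\mathbb E\,\mathrm{TV}(\mu_n,U)\big)^2=\Big(\frac k{2n}\mathbb E|W|\Big)^2\ge\frac k{56n}.$$
By convexity in the second marginal and (18),
$$\beta\big(\mathbb E\widehat S-S(U,U)\big)\ge\mathbb E\Gamma(\mu_n)\ge\frac{(\kappa-1)^2}{252\kappa n}\ge\frac\Lambda{252n}.$$

*Part 2.* We treat all $\beta\ge1/2$, so that the result transfers to the quadratic setting. If $\nu=\delta_1$, then $S(\mu,\nu)=1-\mu(1)$. Estimating this Bernoulli mean requires $n\gtrsim\varepsilon^{-2}$.

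Now take $\nu=U$ and $k=\lfloor2\beta\varepsilon\kappa\rfloor\le\kappa$. If $k$ is below the constant $k_0$ of Lemma 7, then $\kappa/(\beta^4\varepsilon)\lesssim\varepsilon^{-2}$, and the first bound suffices. Otherwise, (3) and (19) give
$$\mathrm{TV}(\mu,U)\le\varepsilon\ \Rightarrow\ \Gamma(\mu)/\beta\le\varepsilon,\qquad\mathrm{TV}(\mu,U)\ge8\beta\varepsilon\ \Rightarrow\ \Gamma(\mu)/\beta\ge4\varepsilon.$$
An $(\varepsilon,1/5)$-value-correct estimator distinguishes these cases, and the samples from $U$ can be simulated. For small enough $c_0$, Lemma 7 gives
$$n\gtrsim\frac k{\log k}\cdot\frac{\varepsilon^2}{(\beta\varepsilon)^4}\gtrsim\frac\kappa{\beta^4\varepsilon}.\qquad∎$$

### 7.2 Map and Potential Learning

We use the lemmas of Assouad and Le Cam [Tsybakov, 2009, Chapter 2].

*A family with many points.* Let $n\ge\kappa$, $k=2\lceil\kappa/2\rceil$ and $\tau^2=k/(64n)\le1/32$. For $\sigma\in\{\pm1\}^k$ with $\sigma_{2l-1}=-\sigma_{2l}$, put
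$$\nu_\sigma(j)=\frac{1+\tau\sigma_j}k,\qquad\mu_\sigma(i)=\frac{1+s\tau\sigma_i}k.$$
The measure $\pi(i,j)=\nu_\sigma(j)R_j(i)$ couples these marginals and has the form required in Section 3.1. It is therefore optimal. The $i$-th coordinate of $b(i)$ is
$$R_i(i)\,\frac{1+\tau\sigma_i}{1+s\tau\sigma_i}.$$
Since $R_i(i)\ge1/3$ and $s\le1/2$, its two possible values differ by at least $\tau/3$.

Estimate $\sigma_{2l}$ by rounding this coordinate of a given map estimator at $i=2l$. Each wrong sign contributes at least $\tau^2/(72k)$ to the squared loss.

Flipping one pair of signs changes the law of the data by relative entropy at most $32n\tau^2/k=1/2$, using $\mathrm{KL}\le\chi^2$ for each observation. By Pinsker's inequality and Assouad's lemma, some $\sigma$ has at least $k/8$ expected errors. The risk is thus at least $\tau^2/576\gtrsim\kappa/n$.

This proves Part 3 in the bounded setting. It also gives the bound $e^{\beta/2}/n$ in the quadratic setting.

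*A family on the line.* Put
$$q=\tfrac12\max\{\kappa^{-1},n^{-1/2}\},\qquad\tau=\frac1{24q\sqrt n}\le\frac1{12}.$$
Let $\mu(0)=q$ and $\mu(\pm\frac12)=(1-q)/2$. For $y\in\{\pm\frac12\}$, define
$$P^\pm_x(y)\propto(1\pm2\tau y)e^{-\beta(x-y)^2},\qquad\nu^\pm=\mu P^\pm .$$
By its form, $\mu(x)P^\pm_x(y)$ is the optimal coupling of $(\mu,\nu^\pm)$. Direct computation gives $\nu^\pm(\frac12)=\frac12\pm\eta$, where
$$\eta=\frac{q\tau}2+\frac{2(1-q)\kappa\tau}{(\kappa+1)^2-\tau^2(\kappa-1)^2}\le\frac{q\tau}2+\frac{8\tau}{3\kappa}\le6q\tau=\frac1{4\sqrt n}.$$
The two laws of the data have relative entropy at most $4n\eta^2/(\frac14-\eta^2)\le4/3$. By Le Cam's lemma, the risk of any estimator is at least an absolute constant times the squared distance between the two targets.

For the maps, $b^\pm(0)=\pm\tau/2$. Their squared distance is at least
$$q\tau^2=\frac1{288}\min\Big\{\frac\kappa n,\frac1{\sqrt n}\Big\}.$$
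Together with the bound $e^{\beta/2}/n$, this completes Part 3.

For the potentials, put $s_0=(\kappa-1)/(\kappa+1)$. By (1),
$$\beta\big(f^\pm(-\tfrac12)-f^\pm(\tfrac12)\big)=\pm\log\frac{1+s_0\tau}{1-s_0\tau}.$$
The logarithm is at least $2s_0\tau$, and both endpoints have $\mu$-mass at least $1/4$. Hence
$$\operatorname{Var}_\mu(f^+-f^-)\ge\frac{s_0^2\tau^2}{\beta^2}\ge\frac{(\kappa-1)^2}{576\,\beta^2\max\{n,\kappa^2\}}.$$
This proves Part 4. ∎

## 8 Conclusions

We determined the exponential dependence on the regularization in the dimension-free sample complexity of the EOT value, map and potentials. The quadratic cost permits a smaller exponent for the value than a general bounded cost does, but not for the potentials.

Powers of $\beta$ still separate the bounds for value learning and for the quadratic map. We also do not know whether the ordinary plug-in map attains $\rho_n$ when $n\ll e^{2\beta}$. Estimating the coupling density in $L^2(\mu\otimes\nu)$ and treating several marginals are natural next steps.

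## 9 Supporting Lemmas

**Lemma 3 (Bhatia and Davis, 2000).** *If $W\in[a,a']$ has mean $m$, then $\operatorname{Var}W\le(a'-m)(m-a)$.*

**Lemma 4.** *Let $G$ be convex and twice continuously differentiable on a closed finite-dimensional simplex, with $\mathcal LG\le T$ everywhere. Then $0\le\mathbb EG(\mu_n)-G(\mu)\le T/n$.*

*Proof.* The lower bound is Jensen's inequality.

For the upper bound, let $M_j=\sum_{i\le j}W_i\delta_{X_i}$, where the weights are $\mathrm{Dirichlet}(1,\dots,1)$ and independent of the i.i.d. sample. Conditioning on the sample gives $\mathbb EG(\mu_n)\le\mathbb EG(M_n)$. Each coordinate of $M_j$ has variance $O(1/j)$, so $\mathbb EG(M_j)\to G(\mu)$.

In law, $M_{j+1}=(1-W)M_j+W\delta_{X_{j+1}}$, where $W$ is independent of the other terms and has density $j(1-t)^{j-1}$. Put $\gamma(t)=\mathbb EG((1-t)M_j+t\delta_{X_{j+1}})$. By exchangeability of the weighted points,
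$$\mathbb E\mathcal LG(M_{j+1})=j(j+1)\int_0^1t(1-t)^{j+1}\gamma''(t)\,dt.$$
In the same way, the identity $\sum_iW_i\nabla G(M_{j+1})[\delta_{X_i}-M_{j+1}]=0$ gives
$$\int_0^1t(1-t)^j\gamma'(t)\,dt=0.$$
The derivative of $t(1-t)^{j+1}$ is $(1-t)^j-(j+2)t(1-t)^j$. Integrating by parts twice,
$$\frac{\mathbb E\mathcal LG(M_{j+1})}{j(j+1)}=-\int_0^1(1-t)^j\gamma'(t)\,dt=\mathbb EG(M_j)-\mathbb EG(M_{j+1}).$$
Summing over $j\ge n$ gives $\mathbb EG(M_n)-G(\mu)\le T/n$. ∎

**Lemma 5 (Weighted Caro–Wei inequality).** *Give the vertices of a finite graph weights $r_y>0$. Let $N_y$ be the total weight of the closed neighborhood of $y$. Then $\sum_yr_y/N_y$ is at most the independence number.*

*Proof.* Give the vertices independent exponential clocks of rates $r_y$. The vertices that ring first in their closed neighborhoods form an independent set. Its expected size is $\sum_yr_y/N_y$. ∎

**Lemma 6.** *Proposition 1 for finite spaces implies Proposition 1 in general.*

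*Proof.* Choose costs $c_j\to c$ in $L^1(\mu\otimes\nu)$, with values in $[0,1]$, each constant on the cells of a product of finite partitions. In the quadratic setting, obtain $c_j$ by rounding both arguments to finer and finer finite subsets of the ball. By (1), the problem with cost $c_j$ is a finite problem on the cells.

After passing to a subsequence, $c_j(x,\cdot)\to c(x,\cdot)$ in $L^1(\nu)$ for $\mu$-almost every $x$. Hence $c_j\to c$ in $L^1(\mu_n\otimes\nu)$ almost surely.

Normalize all solutions of (1) by $\nu(\psi)=0$. They are then bounded by $2\beta$. Let $(\phi_j,\psi_j)$ correspond to $c_j$, and put $\Delta_j=\phi_j+\psi_j-\phi-\psi$.

On functions bounded by $2\beta$, replacing $c$ by $c_j$ changes the first objective in (2) by $O_\beta(\|c_j-c\|_{L^1})$. So the suboptimality of $(\phi_j,\psi_j)$ for the cost $c$ satisfies
$$\int p\,(e^{\Delta_j}-1-\Delta_j)\,d\mu\,d\nu=O_\beta(\|c_j-c\|_{L^1})\to0.$$
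Since $p$ is bounded below and $\Delta_j$ is bounded, $\Delta_j\to0$ in $L^2(\mu\otimes\nu)$. The normalization then gives $\psi_j\to\psi$ in $L^2(\nu)$. The same argument gives $\psi'_j\to\psi'$ in $L^2(\nu)$ almost surely.

By (1), $\phi_j\to\phi$ and $\phi'_j\to\phi'$ at $\mu$-almost every point and at the sample points. Every inequality in Proposition 1 now passes to the limit by bounded convergence. ∎

**Lemma 7 (Canonne et al., 2022, Theorem 1.1 and Corollary 3.2).** *There are absolute constants $c_1>0$ and $k_0\ge2$ such that the following holds for $k\ge k_0$ and $0<\varepsilon_1<\varepsilon_2\le c_1$. Suppose a test uses $n$ samples from an unknown $\mu$ on $\{1,\dots,k\}$ and distinguishes $\mathrm{TV}(\mu,U)\le\varepsilon_1$ from $\mathrm{TV}(\mu,U)\ge\varepsilon_2$ with probability at least $4/5$. Then*
$$n\ge c_1\,\frac k{\log k}\cdot\frac{\varepsilon_1^2}{\varepsilon_2^4}.$$
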